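# Optimal partition sizes for discretized Euclidean MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite partition of the state space turns a Euclidean Markov decision process (EMDP) into a family of finite MDPs, one for each way of weighting the states inside the regions. We ask how many Borel regions are needed for the optimal normalized discounted costs of all these MDPs to agree up to $\epsilon$. Known bounds grow at least linearly with the horizon $H=1/(1-\lambda)$. For a fixed EMDP with compact state space, finitely many actions, costs in $[0,1]$, and transitions that are Lipschitz in total variation, we show that $O(\ln^2H/(\epsilon\ln\ln H))$ regions suffice, with no mixing assumption. This is an existence result: the partition is built from the optimal cost function. A one-dimensional EMDP with two actions gives a matching lower bound. If the transitions are only continuous in total variation, the bound is $o(\ln^2H)/\epsilon$, which is again best possible. For average cost, no finite partition of our example yields a nontrivial lower bound on the optimal cost.

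## 1 Introduction

Controller synthesis for stochastic systems with continuous state variables often starts by dividing the state space into finitely many regions. In UPPAAL Stratego, for example, the regions are refined during reinforcement learning [9], so that resolution is spent where the model requires it. The number of regions determines the size of every table that is then stored or learned. It is therefore natural to ask how small a well-adapted partition can be.

Jaeger and Larsen [10], continuing [8], provide a framework in which this question has a precise meaning. An *adversary* selects a distribution inside each region and thereby defines a finite MDP. The smallest and largest optimal costs over all adversaries enclose the true optimal cost. For continuous EMDPs with discounted cost, they prove that this interval shrinks to a point as the diameters of the regions go to zero. For average cost they prove the same under a mixing condition called smallness, and they give an example in which certain refining sequences fail without it.

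Their theorem does not say how many regions a given accuracy requires. Their example also leaves open whether a better choice of partitions could always make up for the lack of mixing.

We answer both questions. Let $N(\epsilon,H)$ be the least number of Borel regions for which the interval has normalized width at most $\epsilon$ everywhere, at discount factor $1-1/H$. There are two main contributions:

- We prove that $N(\epsilon,H)=O(\ln^2H/(\epsilon\ln\ln H))$ for every fixed Lipschitz EMDP, and $N(\epsilon,H)=o(\ln^2H)/\epsilon$ for every fixed continuous EMDP. Uniformly over models we obtain $O(|Act|M^2\ln^2H/\epsilon)$, where $M$ is the number of total variation balls of radius $1/4$ needed to cover the transition distributions (Theorem 1 and Corollary 1).
- We construct two-action EMDPs that match all three bounds for $\epsilon\le1/20$ and large $H$, including the factors $\ln\ln H$ and $M^2$ (Theorems 2 and 3). In the Lipschitz example every strategy has average cost $1/2$ from the initial state, yet every finite partition gives the lower bound $0$ (Theorem 4).

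### Related Work

Error bounds for quantized MDPs with Lipschitz transitions are given in [11] and refined, together with the design of the quantizer, in [2]. In our normalization they are of order $H$ times an average diameter of the regions, which for a grid in dimension $K$ gives $O((H/\epsilon)^K)$ regions. The lower bounds of Chow and Tsitsiklis [3] are also polynomial in $H$, but they count queries to an unknown model. Gracia and Lahijanian [5] study when refinement closes the gap between upper and lower bounds at a fixed finite horizon.

Closest to our upper bound is the aggregation of states with similar optimal costs. Tsitsiklis and Van Roy [16] show that a variation of $\delta$ within regions causes an error of at most $H\delta$; see [13] for a recent extension. Hutter [6, Theorems 7 and 9] treats arbitrary weightings, which correspond to adversaries. He also considers partitions by optimal cost and optimal action, the form that we use. This line of argument gives $O(|Act|H/\epsilon)$ regions, the best dependence on $H$ that we know of without mixing assumptions. Our improvement comes from a non-uniform choice of cost levels, whose rounding errors are paid for by a convex potential. For a quadratic potential, this accounting is a form of the total variance argument used in [1].

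Ortner, Maillard and Ryabko [14] give a lower bound on the error of a particular aggregation, whereas ours must hold for all partitions. We obtain it by counting the values of a step function that satisfies a Bellman inequality. Bounding the value of a gambling problem by such inequalities goes back to Dubins and Savage [4].

## 2 Euclidean MDPs and Partitions

We use the model of [10], with costs scaled to the unit interval.

**Definition 1 (EMDP).** *An EMDP $\mathcal M=(\mathcal S,Act,T,\mathcal C)$ consists of a compact set $\mathcal S\subseteq\mathbb R^K$, a finite set $Act$, a Borel transition kernel $T(\cdot,a,\cdot)$ on $\mathcal S$ for each $a\in Act$, and a Borel cost function $\mathcal C:\mathcal S\times Act\to[0,1]$.*

*It is* continuous *if for each $a$ the maps $s\mapsto\mathcal C(s,a)$ and $s\mapsto T(s,a,\cdot)$ are continuous, the latter with respect to $d_{tv}(P,P')=\sup_B|P(B)-P'(B)|$. It is* Lipschitz *if these maps are Lipschitz. It is* small *if some nonzero measure $\xi$ satisfies $T(s,a,\cdot)\ge\xi$ for all $s,a$.*

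Throughout, $H\ge2$, $h=1/H$ and $\lambda=1-h$. The *normalized discounted cost* of a run is $h\sum_{i\ge0}\lambda^i\mathcal C(s_i,a_i)$. It lies in $[0,1]$, on the same scale as the average cost. For a bounded Borel function $W$ put

$$T_aW(s)=\int W(s')\,T(s,a,ds'),\qquad Q_W(s,a)=h\,\mathcal C(s,a)+\lambda T_aW(s).$$

The optimal expected normalized cost $v:\mathcal S\to[0,1]$ is the unique bounded Borel solution of $v(s)=\min_aQ_v(s,a)$. Let $\sigma^*(s)$ be the first minimizing action in a fixed order.

**Definition 2 (Adversary, Induced MDP).** *Let $\mathcal A$ be a finite partition of $\mathcal S$ into nonempty Borel regions, and let $[s]$ denote the region of $s$. An* adversary *$\alpha$ specifies a probability distribution $\alpha(\nu,a)$ on $\nu$ for every $\nu\in\mathcal A$ and $a\in Act$. The induced MDP $\mathcal M^{\mathcal A}_\alpha$ has state set $\mathcal A$. Its transition probabilities and costs are the averages of $T(s,a,\nu')$ and $\mathcal C(s,a)$ over $s\sim\alpha(\nu,a)$.*

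We identify functions on $\mathcal A$ with step functions on $\mathcal S$.

**Definition 3 (Gap, Partition Size).** *Let $V_\alpha$ be the optimal normalized discounted cost of $\mathcal M_\alpha^{\mathcal A}$, and put $V^-=\inf_\alpha V_\alpha$ and $V^+=\sup_\alpha V_\alpha$. The* gap *of $\mathcal A$ is*

$$\max_{\nu\in\mathcal A}\big(V^+(\nu)-V^-(\nu)\big).$$

*We write $N_{\mathcal M}(\epsilon,H)$ for the least size of a partition with gap at most $\epsilon$.*

Up to normalization, $V^+-V^-$ is the quantity whose convergence is studied in [10, Definition 7]. We always have $V^-\le v\le V^+$ (Appendix A). Thus, if the gap is at most $\epsilon$, any convergent Q-learning procedure [7] on an induced MDP finds $v$ up to $\epsilon$, whichever adversary is used. The strategy that is optimal against the worst adversary is then $\epsilon$-optimal in $\mathcal M$.

The following example shows that a polynomial dependence on $H$ cannot be avoided when regions must be boxes, zones or other convex sets.

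*Example 1.* Let $\mathcal S$ be the unit disc, and let $U$ be the uniform distribution on its boundary circle. There is one action, with $\mathcal C(s)=1-\|s\|$ and $T(s,\cdot)=(1-\|s\|)\delta_0+\|s\|U$, where $\delta_x$ is the point mass at $x$. This EMDP is Lipschitz, and $v=\mathcal C$.

Take a partition into $N$ convex regions $\nu_i$, and put $q_i=U(\nu_i)$. If $q_i>0$, then $\nu_i$ contains two points of the circle at angular distance at least $\pi q_i/2$. Their midpoint $x_i\in\nu_i$ has cost $c_i\ge1-\cos(\pi q_i/4)\ge q_i^2/4$. Let $\alpha$ select these midpoints, except that it selects $0$ in the region of $0$. Then $\bar c=\sum q_ic_i\ge1/(4N^2)$.

The mean $\bar V=\sum q_iV_\alpha(\nu_i)$ satisfies $\bar V=\bar c+\lambda(1-\bar c)\bar V$, so $\bar V\ge H/(H+4N^2)$. Since $v=0$ on the circle, a gap of at most $\epsilon\le1/2$ requires $N\ge\sqrt{H/(8\epsilon)}$.

## 3 Partitions Induced by Cost Levels

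Let $\mathcal I$ be a finite partition of $[0,1]$ into intervals, and let $w(y)$ be the length of the interval containing $y$. The nonempty sets

$$\{s: v(s)\in I,\ \sigma^*(s)=a\}\qquad(I\in\mathcal I,\ a\in Act)$$

form a partition $\mathcal A(\mathcal I)$ with at most $|Act||\mathcal I|$ regions.

On this partition an adversary can shift $v$ by $w$ in every step, and these shifts may add up over $H$ steps. However, a bounded process with little drift cannot fluctuate much in total. The next lemma allows us to charge the shifts to the fluctuations. All proofs are in Appendix B.

**Lemma 1.** *Let $0<\theta\le1$, and let $\varphi:[0,1]\to[0,\theta]$ be convex and $\theta$-Lipschitz. Suppose that $w\le\theta$, and that for all $s,a$ the variable $Y=v(s')$, $s'\sim T(s,a,\cdot)$, satisfies*

$$2\,\mathbb E\,w(Y)\le\mathbb E\,\varphi(Y)-\varphi(\mathbb EY)+\theta h.\tag{1}$$

*Then $\mathcal A(\mathcal I)$ has gap at most $7\theta$.*

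*Example 2.* With $\varphi=0$ and intervals of length about $\theta h/2$, the lemma recovers the bound $O(|Act|H/\epsilon)$. If $\mathcal M$ is small, the Bellman equation gives $\sup v-\inf v\le h/\xi(\mathcal S)$. Then only $O(|Act|/(\epsilon\,\xi(\mathcal S)))$ regions are nonempty. Any unbounded growth of $N_{\mathcal M}$ with $H$ is therefore a price for dropping smallness.

**Definition 4 (Covering Number).** *For $\eta>0$, let $m(\eta)$ be the least size of a set of probability distributions on $\mathcal S$ such that every $T(s,a,\cdot)$ is within total variation distance $\eta$ of one of them.*

By compactness, $m(\eta)$ is finite for continuous EMDPs. It is $O(\eta^{-K})$ for Lipschitz EMDPs.

**Theorem 1.** *Let $\mathcal M$ be an EMDP with $M=m(1/4)<\infty$. Let $0<\epsilon\le1$ and $\ell=\lceil\log_2H\rceil$. Let $R=1$, or let $R\ge2$ be an integer with*

$$2R\,4^R\,m(4^{-R}/2)\le\ell.\tag{2}$$

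*Then*

$$N_{\mathcal M}(\epsilon,H)\le 7000\,|Act|\,\frac{M^2\ell^2}{\epsilon R}.$$

The proof places cost levels geometrically around $M$ medians of $v$. It gains the factor $R$ by using coarser levels at all scales that no transition hits with probability above $4^{-R}$.

**Corollary 1.** *Fix $\mathcal M$ and let $H\to\infty$. Uniformly in $0<\epsilon\le1$,*

$$\epsilon N_{\mathcal M}(\epsilon,H)=\begin{cases}o(\ln^2H)&\text{if $\mathcal M$ is continuous,}\\ O(\ln^2H/\ln\ln H)&\text{if $\mathcal M$ is Lipschitz.}\end{cases}$$

## 4 Lower Bounds for Arbitrary Partitions

### 4.1 A Ladder of Fair Bets

In the following model a player may wait, or may bet on entering a rung of an infinite ladder. From each rung the player either climbs one step or returns to the start. All bets are fair.

*Example 3 (Ladder).* Fix real numbers $2\le R_1\le R_2\le\cdots$ with $R_j\to\infty$. Let $\mathcal S=[-1,1]$ and $Act=\{\mathit{wait},\mathit{bet}\}$. For $j\ge1$ define the *betting state* $b_j=-1/(2j)$ and the *rung* $I_j=[1/(2j+1),1/(2j)]$. From now on, $\pi$ denotes the distribution $\sum_{j\ge1}2^{-j}\delta_{b_j}$.

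Parameterize $I_j$ affinely by $t\in[0,1]$, and put $p(s)=e^{-R_j(2-t)}$ for $s\in I_j$. Let $\mu_j$ be the distribution on $I_j$ under which $t$ has density $R_je^{-R_jt}/(1-e^{-R_j})$. Set $\mu_0=\delta_1$, $g_0=1/2$ and

$$g_j=g_{j-1}\frac{R_je^{-2R_j}}{1-e^{-R_j}},\qquad\text{so that}\qquad g_{j-1}\,p\,d\mu_j=g_j\,dt.\tag{3}$$

The $g_j$ decrease to $0$. On the compact set $X=\{-1,0,1\}\cup\{b_j:j\ge1\}\cup\bigcup_jI_j$ define:

| state $s$ | action | $T(s,a,\cdot)$ | $\mathcal C(s)$ |
|---|---|---|---|
| $1$ | both | $\delta_1$ | $0$ |
| $-1$ | both | $\delta_{-1}$ | $1$ |
| $0$ | both | $\pi$ | $1/2$ |
| $b_j$ | *wait* | $\pi$ | $1/2$ |
| $b_j$ | *bet* | $2^{-j}(\mu_j+2g_j\delta_{-1})+\big(1-2^{-j}(1+2g_j)\big)\pi$ | $1/2$ |
| $s\in I_j$ | both | $p(s)\mu_{j-1}+(1-p(s))\pi$ | $1/2-p(s)g_{j-1}$ |

Extend $T$ and $\mathcal C$ to each component of $\mathcal S\setminus X$ by linear interpolation. By (3), $\int\mathcal C\,d\mu_j=1/2-g_j$. Substituting this in each row gives

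$$T_a\mathcal C=\mathcal C\qquad\text{for both actions.}\tag{4}$$

Hence $v=\mathcal C$ at every horizon, and every strategy is optimal.

**Lemma 2.** *Every ladder is a continuous EMDP. The ladder with $R_j=3\ln(j+1)$ is Lipschitz.*

### 4.2 Discounted Cost

To see why the ladder needs many regions, suppose that all $R_j$ are about $R$. Then about $k=\ln H/R$ rungs can be climbed within the horizon. With $N/k$ cost levels on each rung, an adversary improves the odds there by a relative amount of about $Rk/N$. The total advantage is about $\ln^2H/(RN)$. The proof shows that regions extending over several rungs do not help.

**Theorem 2.**

*(a) Let $\mathcal M$ be the Lipschitz ladder of Lemma 2. There are constants $c>0$ and $H_0$ such that for all $H\ge H_0$ and $0<\epsilon\le1/20$,*

$$N_{\mathcal M}(\epsilon,H)\ge c\,\frac{\ln^2H}{\epsilon\ln\ln H}.$$

*If $H^{-1/2}\le\epsilon\le1/40$, this many regions are needed even to obtain $V^+-V^-\le\epsilon$ at the single state $0$.*

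*(b) For every positive function $\kappa$ with $\kappa(H)\to\infty$ there is a ladder $\mathcal M$ such that, for all sufficiently large $H$ and all $0<\epsilon\le1/20$,*

$$N_{\mathcal M}(\epsilon,H)\ge\frac{\ln^2H}{\epsilon\,\kappa(H)}.$$

Thus neither case of Corollary 1 can be improved. Connecting ladders in series shows that the case $R=1$ of Theorem 1 is also tight, simultaneously in $M$, $H$ and $\epsilon$.

**Theorem 3.** *There is a constant $c>0$ with the following property. For every integer $M\ge117$ and every $H\ge M^3$, some continuous two-action EMDP $\mathcal M$ with $\mathcal S\subset\mathbb R$ and $m(1/4)\le M$ satisfies*

$$N_{\mathcal M}(\epsilon,H)\ge c\,\frac{M^2\ln^2H}{\epsilon}\qquad\text{for all }0<\epsilon\le1/20.$$

### 4.3 Average Cost

Two average cost objectives are considered in [10]: the expectation of the upper limit of the running averages, and the upper limit of their expectations. The following holds for both.

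**Theorem 4.** *In any ladder, every strategy has average cost $1/2$ from state $0$. For every finite Borel partition $\mathcal A$, the infimum over $\alpha$ of the optimal average cost of $\mathcal M^{\mathcal A}_\alpha$ from $[0]$ is $0$.*

In [10, Example 5], the failure is shown for partitions whose regions straddle the boundaries of the absorbing sets. Theorem 4 shows that, even for Lipschitz EMDPs, a careful choice of the refining sequence cannot replace the smallness assumption.

## 5 Conclusion

For Lipschitz EMDPs, the worst-case number of regions needed to make all adversaries agree up to a small $\epsilon$ is of order $\ln^2H/(\epsilon\ln\ln H)$. Under smallness it is bounded in $H$. With convex regions it can be polynomial in $H$, and for average cost no finite number need suffice.

The lower bounds apply to every refinement procedure that aims at a small gap. The upper bound uses the optimal cost function and does not provide such a procedure. It remains open whether partitions of comparable size can be found efficiently during learning.

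## Bibliography

[1] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

[2] O. Biçer, A. D. Kara, and S. Yüksel. Quantizer design for finite model approximations, model learning, and quantized Q-learning for MDPs with unbounded spaces. arXiv:2510.04355, 2025.

[3] C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. *Journal of Complexity*, 5:466–488, 1989.

[4] L. E. Dubins and L. J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

[5] I. Gracia and M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.

[6] M. Hutter. Extreme state aggregation beyond MDPs. arXiv:1407.3341, 2014.

[7] T. Jaakkola, M. Jordan, and S. Singh. Convergence of stochastic iterative dynamic programming algorithms. *Advances in Neural Information Processing Systems*, 6, 1993.

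[8] M. Jaeger, G. Bacci, G. Bacci, K. G. Larsen, and P. G. Jensen. Approximating Euclidean by imprecise Markov decision processes. In *ISoLA 2020*, pages 275–289. Springer, 2020.

[9] M. Jaeger, P. G. Jensen, K. G. Larsen, A. Legay, S. Sedwards, and J. H. Taankvist. Teaching Stratego to play ball: Optimal synthesis for continuous space MDPs. In *ATVA 2019*, pages 81–97. Springer, 2019.

[10] M. Jaeger and K. G. Larsen. Reinforcement learning for discretized Euclidean MDPs. 2024. `https://homes.cs.aau.dk/~jaeger/publications/isola24.pdf`.

[11] A. D. Kara, N. Saldi, and S. Yüksel. Q-learning for MDPs with general spaces: Convergence and near optimality via quantization under weak continuity. *Journal of Machine Learning Research*, 24, 2023.

[12] M. Kwiatkowska, G. Norman, and D. Parker. Game-based abstraction for Markov decision processes. In *QEST 2006*, pages 157–166. IEEE, 2006.

[13] Y. Li and D. Bertsekas. An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324, 2025.

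[14] R. Ortner, O.-A. Maillard, and D. Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. arXiv:1405.2652, 2014.

[15] M. L. Puterman. *Markov Decision Processes*. Wiley, 2005.

[16] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

## A Mathematical Background

We recall the standard description of $V^\pm$ as fixed points (cf. [8, 12]). For $U:\mathcal A\to\mathbb R$ let

$$L^-U(\nu)=\min_a\inf_{s\in\nu}Q_U(s,a),\qquad L^+U(\nu)=\min_a\sup_{s\in\nu}Q_U(s,a).$$

Let $L$ be one of these operators, or the Bellman operator of an MDP or of a fixed strategy. Then $L$ is monotone, and $L(U+x)=LU+\lambda x$ for constants $x$. It is therefore a contraction, and its fixed point $U^*$ satisfies

$$LU\ge U-\delta\ \Rightarrow\ U^*\ge U-\delta/h,\qquad LU\le U+\delta\ \Rightarrow\ U^*\le U+\delta/h.\tag{5}$$

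The Bellman operator of $\mathcal M^{\mathcal A}_\alpha$ lies between $L^-$ and $L^+$, so $V_\alpha$ lies between their fixed points. Conversely, take either fixed point, and let $\alpha$ select states within $\delta$ of the corresponding infima or suprema. By (5), $V_\alpha$ is within $\delta/h$ of that fixed point. Hence $V^\pm$ is the fixed point of $L^\pm$. In particular,

$$V^-(s)\le Q_{V^-}(s,a)\qquad\text{for all }s,a,\tag{6}$$

which gives $V^-\le v$ by (5).

If $\sigma(\nu)$ attains the minimum in $L^+V^+(\nu)$, then $Q_{V^+}(s,\sigma([s]))\le V^+(s)$ for all $s$. So the normalized cost of $\sigma$ in $\mathcal M$ is at most $V^+$, and $v\le V^+$.

For average cost we use one classical result [15, Chapter 9]. An MDP with finitely many states and actions has a deterministic stationary strategy that is optimal from every state. Its optimal average cost $u$ satisfies $u(\nu)\le\sum_{\nu'}P(\nu'\mid\nu,a)u(\nu')$ for every state $\nu$ and action $a$. For stationary strategies in finite MDPs, the two average cost objectives agree.

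## B Proofs

**Proof of Lemma 1.** Let $l_\nu\le r_\nu$ be the endpoints of the interval that defines the region $\nu$. Put

$$U^-(\nu)=l_\nu+\varphi(l_\nu),\qquad U^+(\nu)=r_\nu-\varphi(r_\nu).$$

Both maps $y\mapsto y\pm\varphi(y)$ are nondecreasing and $2$-Lipschitz.

Fix $s\in\nu$ and $a$. Let $Y$ be as in the lemma, and put $q=Q_v(s,a)\in[0,1]$. Since $|q-\mathbb EY|\le h$, we have $|\lambda\varphi(\mathbb EY)-\varphi(q)|\le2\theta h$. Using (1),

$$\begin{aligned}Q_{U^-}(s,a)&\ge h\,\mathcal C(s,a)+\lambda\,\mathbb E[Y+\varphi(Y)-2w(Y)]\\&\ge q+\lambda\varphi(\mathbb EY)-\theta h\ \ge\ q+\varphi(q)-3\theta h.\end{aligned}$$

As $q\ge v(s)\ge l_\nu$, this gives $L^-U^-\ge U^--3\theta h$.

In the same way, $Q_{U^+}(s,a)\le q-\varphi(q)+3\theta h$. Take for $a$ the common value of $\sigma^*$ on $\nu$. Then $q=v(s)\le r_\nu$ for all $s\in\nu$, so $L^+U^+\le U^++3\theta h$.

By (5) and $\varphi\ge0$, we conclude that $V^+-V^-\le U^+-U^-+6\theta\le7\theta$. □

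The potential for Theorem 1 is built from the function

$$\psi(z)=\sum_{j=1}^{\ell}(|z|-2^{-j})^+.$$

**Lemma 3.** *Let $Z\in[-1,1]$ be a random variable with $P(Z\ge0)\ge1/4$ and $P(Z\le0)\ge1/4$. Put $D=\mathbb E|Z|$ and $J=\mathbb E\psi(Z)-\psi(\mathbb EZ)$. If $D\ge2^{1-\ell}$, then for every integer $R\ge1$,*

$$D\le16J,\qquad\mathbb E\big[|Z|\,\mathbf 1_{\{|Z|\ge2^{R+1}D\}}\big]\le 2J/R.$$

*Proof.* Write $J=\sum_xJ_x$, where $x$ ranges over $2^{-1},\dots,2^{-\ell}$ and

$$J_x=\mathbb E(|Z|-x)^+-(|\mathbb EZ|-x)^+\ge0.$$

One of these $x$ lies in $(D/4,D/2]$. If $|\mathbb EZ|\le x$, then $J_x\ge D-x\ge D/2$. Otherwise we may assume by symmetry that $\mathbb EZ>x$, and then

$$J_x\ge\mathbb E(Z-x)^+-\mathbb E(Z-x)=\mathbb E(x-Z)^+\ge x/4\ge D/16.$$

This proves the first inequality.

For $x\ge D$ we have $J_x=\mathbb E(|Z|-x)^+$. On the event $|Z|\ge2^{R+1}D$, at least $R$ of the values $x$ lie in $[D,|Z|/2]$, and each has $(|Z|-x)^+\ge|Z|/2$. Summing over $x\ge D$ proves the second inequality. □

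**Proof of Theorem 1.** In both cases $R\le\ell$. Put

$$\theta=\frac\epsilon7,\qquad n=\Big\lceil\frac{164M\ell}{\theta R}\Big\rceil,\qquad\text{so that}\qquad\frac{164}\theta\le n\le\frac{165M\ell}{\theta R}.$$

*The potential.* Take $M$ distributions as in Definition 4 for $\eta=1/4$. Let $c_1,\dots,c_M\in[0,1]$ be medians of $v$ under them, and put

$$\varphi(y)=\frac{\theta}{M\ell}\sum_{i=1}^M\psi(y-c_i).$$

On $[0,1]$ this function is convex and $\theta$-Lipschitz, with values in $[0,\theta]$.

*The intervals.* Fix $c=c_i$. Divide $[c-1,c+1]$ into the *core* $\{|y-c|\le2^{-\ell}\}$ and the *shells* $\{2^{-j}<|y-c|\le2^{1-j}\}$, $1\le j\le\ell$. Call a shell *heavy* if some $T(s,a,\cdot)$ gives its preimage under $v$ probability greater than $4^{-R}$. Otherwise call it *light*. Cut each half of a heavy shell into $nR$ intervals of equal length. Cut each half of a light shell, and each half of the core, into $n$ intervals of equal length.

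Suppose that $R\ge2$, and take a smallest cover of radius $4^{-R}/2$. The preimage of a heavy shell has probability greater than $4^{-R}/2$ under some member of the cover. The shells are disjoint, so by (2) at most $2\cdot4^Rm(4^{-R}/2)\le\ell/R$ of them are heavy. Hence we have used at most $2n(1+2\ell)\le6n\ell$ intervals. This count also holds for $R=1$.

Let $\mathcal I$ be the common refinement on $[0,1]$ of these $M$ interval partitions. Its cuts are the cuts of the individual partitions, so

$$|\mathcal I|\le6Mn\ell\le6930\,\frac{M^2\ell^2}{\epsilon R}.$$

Moreover, $w\le1/n\le\theta$.

*Verification of (1).* Fix $s,a$, and let $Y$ be as in Lemma 1. By the choice of the medians, for some $i$ the variable $Z=Y-c_i$ has $P(Z\ge0)\ge1/4$ and $P(Z\le0)\ge1/4$. Define $D$ and $J$ as in Lemma 3. With respect to $c_i$, the width $w(Y)$ is at most $h/n$ in the core, $|Z|/(nR)$ in a heavy shell, and $|Z|/n$ in a light shell.

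If $D<2^{1-\ell}$, then $D<2h$ and $\mathbb Ew(Y)\le3h/n$.

Now let $D\ge2^{1-\ell}$. The shells meeting $\{|y-c_i|<2^{R+1}D\}$ have outer radii below $2^{R+2}D$, so these radii sum to at most $2^{R+3}D$. Each light shell has probability at most $4^{-R}$. Together with Lemma 3, this gives

$$\mathbb E\big[|Z|\,\mathbf 1_{\{Y\text{ in a light shell}\}}\big]\le4^{-R}2^{R+3}D+\frac{2J}R\le\frac{4D+2J}R.$$

Therefore $\mathbb Ew(Y)\le h/n+(5D+2J)/(nR)\le h/n+82J/(nR)$.

In both cases,

$$2\,\mathbb Ew(Y)\le\frac{6h}n+\frac{164J}{nR}\le\theta h+\frac{\theta J}{M\ell}\le\theta h+\mathbb E\varphi(Y)-\varphi(\mathbb EY).$$

The last step applies Jensen's inequality to the other summands of $\varphi$. By Lemma 1, $\mathcal A(\mathcal I)$ has gap at most $\epsilon$. □

**Proof of Corollary 1.** If $\mathcal M$ is continuous, every fixed $R$ satisfies (2) for large $H$. If $\mathcal M$ is Lipschitz, the left side of (2) is $O(R\,2^{(2K+2)R})$. Hence $R=\lfloor\log_2\ell/(2K+3)\rfloor$ satisfies (2) for large $H$. □

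**Proof of Lemma 2.** The transition distributions are within distance $e^{-R_j}$ of $\pi$ on $I_j$, and within $2^{1-j}$ of $\pi$ at $b_j$. This gives continuity at $0$. Continuity elsewhere is clear.

On the pieces of $\mathcal S\setminus\{0\}$, the map $s\mapsto T(s,a,\cdot)$ has Lipschitz constants

- $O(j^2R_je^{-R_j})$ on $I_j$,
- $O(j^2e^{-R_j})$ between $I_{j+1}$ and $I_j$,
- $O(j^22^{-j})$ between $b_j$ and $b_{j+1}$,
- at most $2$ on $[-1,-1/2]$ and on $[1/2,1]$.

For $R_j=3\ln(j+1)$ these are uniformly bounded. Finally, (4) gives $|\mathcal C(s)-\mathcal C(s')|\le d_{tv}(T(s,a,\cdot),T(s',a,\cdot))$. □

The proofs of Theorems 2–4 share the following computation. Transitions from $X$ stay in $X$. Let $\tau\ge0$, and let $W:X\to\mathbb R$ be a Borel function with finitely many values such that

$$W(s)\le T_aW(s)+\tau\qquad\text{for all }s\in X\setminus\{-1,1\},\ a\in Act.\tag{7}$$

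Put

$$\beta=\int W\,d\pi,\qquad\rho_j=\frac{\beta-\int W\,d\mu_j}{g_j},\qquad f=\beta+\tau-W.$$

For $s\in I_j$, inequality (7) says that

$$f(s)\ge y_j(s):=p(s)g_{j-1}\rho_{j-1}.\tag{8}$$

Let $\omega_j=g_j^{-1}\int(f-y_j)\,d\mu_j\ge0$. Using (3), we obtain

$$\rho_0=2(\beta-W(1)),\qquad\rho_j=\rho_{j-1}+\omega_j-\tau/g_j.\tag{9}$$

Next fix $k\ge1$, and apply (7) with *bet* at $b_k$ and *wait* at all other betting states. Averaging over $\pi$ gives $\beta\le\beta+\tau+4^{-k}g_k\big(2(W(-1)-\beta)-\rho_k\big)$, that is,

$$\rho_k\le2(W(-1)-\beta)+4^k\tau/g_k.\tag{10}$$

**Lemma 4.** *Let $k\ge1$ and $0<\epsilon\le1/20$. Suppose that $W$ is as above, with $\tau\le\epsilon e^{-3kR_k}$, $W(1)\le0$, $W(-1)\le1$ and $\beta\ge1/2-\epsilon$. Then $W$ takes at least*

$$\frac1{30\epsilon}\Big(\sum_{j=1}^k\sqrt{R_j}\Big)^2$$

*distinct values in the open interval $(0,1)$.*

*Proof.* By (3) and $R_j\ge2$, we have $g_k\ge e^{-2kR_k}$, and so $4^k/g_k\le e^{3kR_k}$. Hence $\sum_{j=1}^k\tau/g_j\le4^k\tau/g_k\le\epsilon$. Now (9) and (10) give $\rho_0\ge1-2\epsilon$ and $\rho_k\le1+3\epsilon$, and then

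$$0.85\le1-3\epsilon\le\rho_j\le1+4\epsilon\le1.2\quad(0\le j\le k),\qquad\sum_{j=1}^k\omega_j\le6\epsilon.\tag{11}$$

For $1\le j\le k$, the range of $y_j$ is the interval

$$\Lambda_j=\big[e^{-2R_j}g_{j-1}\rho_{j-1},\ e^{-R_j}g_{j-1}\rho_{j-1}\big]\subset(0,0.1).$$

These intervals are disjoint, because for $j<k$,

$$\frac{\max\Lambda_{j+1}}{\min\Lambda_j}=\frac{R_je^{-R_{j+1}}}{1-e^{-R_j}}\cdot\frac{\rho_j}{\rho_{j-1}}\le\frac{2R_j}{e^{R_j}-1}<1.$$

Let $n_j$ be the number of values of $f$ in $\Lambda_j$. Since $\beta\le\rho_0/2$, we have $0.45\le\beta+\tau\le0.65$. Hence $W$ takes at least $\sum_jn_j$ values in $(0,1)$.

The logarithms of the $n_j$ values cut $\ln\Lambda_j$ into at most $n_j+1$ pieces, whose lengths $x_i$ sum to $R_j$. If $\ln y_j(s)$ is in the interior of a piece, then by (8), $\ln f(s)$ is at least the right endpoint of that piece. Under $dt$, the variable $\ln y_j$ is uniform on $\ln\Lambda_j$. Consequently,

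$$\int_0^1\ln\frac f{y_j}\,dt\ge\frac1{R_j}\sum_i\frac{x_i^2}2\ge\frac{R_j}{2(n_j+1)}.$$

By (3), $y_j\,d\mu_j=g_j\rho_{j-1}\,dt$. Using $x-1\ge\ln x$ and (11), we get

$$\omega_j=\rho_{j-1}\int_0^1\Big(\frac f{y_j}-1\Big)dt\ge\frac25\cdot\frac{R_j}{n_j+1}.$$

Put $A=(\sum_{j\le k}\sqrt{R_j})^2$. By (11) and the Cauchy–Schwarz inequality,

$$15\epsilon\ge\sum_{j=1}^k\frac{R_j}{n_j+1}\ge\frac A{k+\sum_jn_j}.$$

Since $k\le A/2\le A/(30\epsilon)$, it follows that $\sum_jn_j\ge A/(30\epsilon)$. □

**Proof of Theorem 2.** Let $\mathcal A$ have gap at most $\epsilon$, and put $W=V^-$. This function has at most $|\mathcal A|$ values, and $\mathcal C-\epsilon\le W\le\mathcal C$. By (6) and (4),

$$W\le h\,\mathcal C+\lambda T_aW=T_aW+h\,T_a(\mathcal C-W)\le T_aW+h\epsilon.\tag{12}$$

Lemma 4, with $\tau=h\epsilon$, therefore gives

$$N_{\mathcal M}(\epsilon,H)\ge\frac1{30\epsilon}\Big(\sum_{j=1}^k\sqrt{R_j}\Big)^2\qquad\text{whenever }3kR_k\le\ln H.\tag{13}$$

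(a) Let $k=\lfloor\ln H/(9\ln\ln H)\rfloor$. For large $H$ we have $3kR_k=9k\ln(k+1)\le\ln H$. The terms with $j\ge k/2$ show that the square in (13) is at least $\frac34k^2\ln(k/2)$. This is of order $\ln^2H/\ln\ln H$.

Now suppose only that $V^+(0)-V^-(0)\le\epsilon$, where $H^{-1/2}\le\epsilon\le1/40$. Since $0\le W\le\mathcal C$, the computation in (12) gives (7) with $\tau=h$. Also $\beta\ge W(0)-h\ge1/2-2\epsilon$. Lemma 4 thus applies with $2\epsilon$ in place of $\epsilon$ whenever $3kR_k\le\frac12\ln H$. Replacing $k$ by $\lfloor k/2\rfloor$ changes only the constant.

(b) Take

$$R_j=\max\Big\{2,\ \min\big\{\sqrt j,\ \inf\{\kappa(H)^{1/4}:H\ge2,\ \ln H\ge j-1\}\big\}\Big\}.$$

This sequence is nondecreasing and tends to infinity. Put $R^*=R_{\lceil\ln H\rceil}$ and $k=\lfloor\ln H/(3R^*)\rfloor$. For large $H$ we have $R^*\le\kappa(H)^{1/4}$, $k\ge\ln H/(6R^*)$ and $3kR_k\le\ln H$. By (13),

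$$\epsilon N_{\mathcal M}(\epsilon,H)\ge\frac{k^2}{15}\ge\frac{\ln^2H}{540\sqrt{\kappa(H)}},$$

which eventually exceeds $\ln^2H/\kappa(H)$. □

**Proof of Theorem 3.** Put $n=\lfloor M/9\rfloor\ge13$ and $k=\lfloor\frac16\ln(H/n^2)\rfloor$. Since $H/n^2\ge81H^{1/3}>e^6$, we have $k\ge1$ and $k\ge\frac1{36}\ln H$. Use the ladder with $R_j=2$ for $j\le k$ and $R_j=j+1$ for $j>k$.

*The model.* Take disjoint translates $X_1,\dots,X_{3n-1}$ of the compact set $X\setminus\{-1,1\}$, and let $\pi_i$ be the copy of $\pi$ in $X_i$. Add two isolated absorbing states with costs $0$ and $1$, and call their point masses $\pi_0$ and $\pi_{3n}$. In $X_i$ use the ladder transitions, with $\delta_1$ replaced by $\pi_{i-1}$ and $\delta_{-1}$ by $\pi_{i+1}$. Use the cost $(i-1+2\mathcal C)/(3n)$ there.

This EMDP is continuous. Its cost has mean $i/(3n)$ under $\pi_i$, so it again satisfies (4) and equals $v$. Apart from *bet* at $b_1$ and $b_2$, every transition from $X_i$ is within distance $1/4$ of $\pi_i$. Hence $m(1/4)\le3(3n-1)+2\le M$.

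*Increments.* Let $\mathcal A$ have gap at most $\epsilon$. Put

$$W=3nV^-,\qquad\beta_i=\int W\,d\pi_i\in[i-3n\epsilon,\ i],\qquad\Delta_i=\beta_i-\beta_{i-1}.$$

Let $W_i$ be the function on $X$ that copies $W$ from $X_i$ and has $W_i(1)=\beta_{i-1}$ and $W_i(-1)=\beta_{i+1}$. As in (12), it satisfies (7) with $\tau=3nh\epsilon\le3\epsilon e^{-6k}/n$.

Apply (9) and (10) to the first rung. Since $1/g_1=e^4-e^2<48$, we obtain

$$\Delta_{i+1}-\Delta_i\ge-\frac{5\tau}{2g_1}\ge-\frac\epsilon n\qquad(0<i<3n).\tag{14}$$

Thus $\Delta_{i'}\ge\Delta_i-3\epsilon$ whenever $i\le i'$. The mean of $\Delta_1,\dots,\Delta_n$ is at least $1-3\epsilon$, and the mean of $\Delta_{2n+1},\dots,\Delta_{3n}$ is at most $1+3\epsilon$. Hence $|\Delta_i-1|\le6\epsilon$ for $n\le i\le2n$.

The $n$ numbers $\Delta_{i+1}-\Delta_i+\epsilon/n$ with $n\le i<2n$ are nonnegative by (14), and their sum is at most $13\epsilon$. So at least $n/2$ of these indices satisfy $\Delta_{i+1}-\Delta_i\le26\epsilon/n$.

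*Counting.* For such an index, consider $(W_i-\beta_{i-1})/(\Delta_i+\Delta_{i+1})$. The denominator is at least $1$, so this function satisfies (7) with the same $\tau$. Its values at $1$ and $-1$ are $0$ and $1$. Its mean under $\pi$ is

$$\frac{\Delta_i}{\Delta_i+\Delta_{i+1}}\ge\frac12-\frac{13\epsilon}n.$$

Lemma 4 applies with $13\epsilon/n$ in place of $\epsilon$. It shows that $W$ takes at least $nk^2/(195\epsilon)$ values in $(\beta_{i-1},\beta_{i+1})$.

Since $\beta_{n-1}<\dots<\beta_{2n}$, no number lies in more than two of these intervals. Therefore $|\mathcal A|\ge n^2k^2/(780\epsilon)$. The claim follows from $n\ge M/10$ and $k\ge\frac1{36}\ln H$. □

**Proof of Theorem 4.** By (4), the costs along a run form a bounded martingale under every strategy. They converge almost surely and in mean, so both average costs from state $0$ equal $\mathcal C(0)=1/2$.

Let $W(\nu)\in[0,1]$ be the infimum over $\alpha$ of the optimal average cost of $\mathcal M^{\mathcal A}_\alpha$ from $\nu$. An adversary that selects $1$ in its region shows that $W(1)=0$.

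We first show that $W$ satisfies (7) with $\tau=0$. Fix $s,a$ and $\delta>0$. For each region $\nu$ choose an adversary whose optimal cost from $\nu$ is at most $W(\nu)+\delta$. Add an adversary with $\alpha([s],a)=\delta_s$. Form the finite MDP on $\mathcal A$ whose actions are pairs consisting of one of these adversaries and an element of $Act$. Let $u$ be its optimal average cost.

Every deterministic stationary strategy of this MDP is realized by a single adversary together with a strategy on $\mathcal A$. Hence $W\le u\le W+\delta$. By the result quoted in Appendix A,

$$W(s)\le u(s)\le T_au(s)\le T_aW(s)+\delta.$$

Letting $\delta\to0$ proves (7).

Suppose now that $\beta>0$. By (9), $\rho_j\ge2\beta>0$ for all $j$. By (8), $f$ is then positive on every rung. Since $f$ has finitely many values, it is at least some $\gamma>0$ on all rungs. Thus $g_k\rho_k=\int f\,d\mu_k\ge\gamma$ for all $k\ge1$. But $\rho_k\le2$ by (10), and $g_k\to0$. This contradiction shows that $\beta=0$. Finally, (7) at state $0$ gives $W(0)\le\beta=0$. □
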